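\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand\Ex{\mathbb E}
\newcommand\Prob{\mathbb P}
\newcommand\R{\mathbb R}
\newcommand\Normal{\mathcal N}
\newcommand\cA{\mathcal A}
\newcommand\cG{\mathcal G}
\newcommand\eps{\varepsilon}
\newcommand\dTV{d_{\mathrm{TV}}}
\newcommand\Cp[1]{C^{#1}_{\mathrm{pol}}}
\newcommand\bra[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp total variation rates for beta Laguerre ensembles,\\ from high temperature to freezing}
\author{Claude}
\date{Autonomous unpublished manuscript}

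\begin{document}
\maketitle

\begin{abstract}
We study linear statistics of beta Laguerre ensembles with parameters $(N,M,\beta)$, assuming only that $M\ge N$ and that $\beta M$ is bounded below. The test functions have derivatives of polynomial growth and non-degenerate variance. For $C^1$ test functions, we bound the total variation distance to the Gaussian law by a weighted modulus of continuity of the derivative at the scale $(\beta MN)^{-1/2}$. For $C^2$ test functions this gives the optimal rate $(\beta MN)^{-1/2}$, and we find the term of this order as $N\to\infty$. For $C^6$ test functions the same rate holds with an explicit mean and variance. These are built from associated Laguerre polynomials when $\beta\le2$, and from the Marchenko--Pastur law and the zeros of a Laguerre polynomial when $\beta>2$. The bounds are non-asymptotic, and their constants do not depend on the regime.
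\end{abstract}

\section{Introduction}

The beta Laguerre ensemble with parameters $\beta>0$ and $M>N-1$ is the law on $(0,\infty)^N$ with density proportional to
\begin{equation}\label{density}
\prod_{i<j}|\lambda_j-\lambda_i|^\beta\prod_{i=1}^N\lambda_i^{\frac\beta2(M-N+1)-1}e^{-\frac{\beta M}2\lambda_i}.
\end{equation}
The cases $\beta=1,2$ describe real and complex Wishart matrices. For every $\beta$, Dumitriu and Edelman \cite{DE02} showed that \eqref{density} is the eigenvalue density of $B_NB_N^t$, where
\[
B_N=\frac1{\sqrt{\beta M}}\begin{pmatrix}
\chi_{\beta M}\\
\chi_{\beta(N-1)}&\chi_{\beta(M-1)}\\
&\ddots&\ddots\\
&&\chi_\beta&\chi_{\beta(M-N+1)}
\end{pmatrix}
\]
has independent chi distributed entries. The global regime concerns
\[
L_N=\frac1N\sum_{i=1}^N\delta_{\lambda_i},\qquad S_f=\sum_{i=1}^Nf(\lambda_i)=N\bra{L_N,f},
\]
where $\bra{\mu,f}=\int f\,d\mu$.

For fixed $\beta$, Gaussian fluctuations of linear statistics go back to Johansson \cite{Jo98}, and to \cite{DE06} for the present model. Trinh and Trinh \cite{TT} allowed $\beta$ to depend on $N$. Suppose that $N/M$ has a limit in $(0,1)$ and that $\beta N\to2c\in(0,\infty]$. They proved that $L_N$ converges to the Marchenko--Pastur law if $c=\infty$, and to a measure of associated Laguerre polynomials if $c<\infty$; see also \cite{ABMV}. They also proved that $\sqrt\beta(S_f-\Ex S_f)$ converges in distribution to a Gaussian law whenever $f'$ is continuous and of polynomial growth. Their theorem gives no rate, and it identifies neither the centering nor, for $c<\infty$, the variance.

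Rates have been obtained one regime at a time. Chatterjee \cite{Ch09} proved total variation bounds for real Wishart matrices. For fixed $\beta$ and one-cut potentials on the line, Angst, Herry, Malicet and Poly \cite{AHMP}, building on \cite{LLW}, reached the total variation rate $1/N$ for sufficiently smooth $f$. Wasserstein and Kolmogorov bounds for models with $\beta\asymp1/N$ appear in \cite{HL,MM}. Between these regimes, the closest work is that of Dworaczek Guera, Lambert and Peilen \cite[Theorem 1.2]{DLP}, for analytic one-cut potentials and $N^{-1+\kappa}\ll\beta\ll1$. They obtain a Wasserstein bound of order $(N\sqrt\beta)^{-1}+(\beta N)^{-1}$. The number of corrections in their centering grows as $\kappa\to0$, and they point to the $N$-dependent thermal equilibrium measure as a presumably better centering. A separate line of work lowers the regularity of $f$ at fixed $\beta$; see \cite{Zh} and its references.

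We prove, for the Laguerre model, total variation bounds of optimal order that hold in all these regimes at once, and also as $\beta\to\infty$. Fix $a>0$. Our only assumption on the parameters is
\begin{equation}\label{standing}
N\ge1,\qquad M\ge N,\qquad \beta M\ge a.
\end{equation}
Put
\[
\gamma=\frac NM,\qquad h=\frac1M\Big(\frac2\beta-1\Big),\qquad \delta=\frac1{\sqrt{\beta MN}},\qquad v(f)=\frac{\beta}{2\gamma}\Var[S_f].
\]
Let $\Cp k$ be the set of real $f\in C^k[0,\infty)$ such that $f^{(k)}$ has polynomial growth, and set
\[
[f]_k=\max_{1\le j\le k}\sup_{x\ge0}e^{-\sqrt x}|f^{(j)}(x)|,\qquad
\omega_f(r)=r[f]_1+\sup_{0\le x\le y\le x+r}e^{-\sqrt x}|f'(y)-f'(x)|.
\]
Note that $\omega_f(r)\to0$ as $r\to0$ for every $f\in\Cp1$.

The mean and variance come from one family of measures. Let $\pi_{\gamma,t}$ be the spectral measure, at the first basis vector, of $BB^t$ with
\begin{equation}\label{jacobi}
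B=\begin{pmatrix}
1\\
\sqrt{\gamma+t}&\sqrt{1+t}\\
&\sqrt{\gamma+2t}&\sqrt{1+2t}\\
&&\ddots&\ddots
\end{pmatrix}.
\end{equation}
Here either $t\ge0$ and $B$ is infinite, or $t=-1/M$ and $B$ has size $N$. The measure $\pi_{\gamma,0}$ is the Marchenko--Pastur law, and $\pi_{\gamma,\gamma/c}$ is the high temperature limit of \cite{TT}. The measure $\pi_{\gamma,-1/M}$ is uniform on the zeros of the Laguerre polynomial $L_N^{(M-N)}(Mx)$, at which the particles freeze as $\beta\to\infty$ \cite{DE05}. Let $q_0,q_1,\dots$ be the orthonormal polynomials of $x\,\pi_{\gamma,t}(dx)$, and define
\begin{equation}\label{Qdef}
Q_{\gamma,t}(f)=\sum_{k\ge1}\frac1k\bra{\pi_{\gamma,t},\,xf'q_{k-1}}^2,
\end{equation}
where the sum stops at $k=N$ if $t=-1/M$. Finally let
\[
(\nu,Q)=\begin{cases}
(\pi_{\gamma,h},\ Q_{\gamma,h}),&\beta\le2,\\[2pt]
\big(\frac2\beta\pi_{\gamma,0}+(1-\frac2\beta)\pi_{\gamma,-1/M},\ Q_{\gamma,-1/M}\big),&\beta>2.
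\end{cases}
\]
For $\beta<2$, the measure $\nu$ is the thermal equilibrium measure with $c=\beta N/(2-\beta)$ in place of $\beta N/2$. In the next two theorems, $C$ depends only on $a$.

\begin{theorem}[Approximation of the empirical distribution]\label{thm:mean}
Assume \eqref{standing} and let $f\in\Cp6$. Then
\[
\big|\Ex\bra{L_N,f}-\bra{\nu,f}\big|\le\frac{C[f]_6}{\beta M^2}.
\]
Moreover, $\|\bra{L_N,f}-\bra{\nu,f}\|_{L^q}\le C_{a,q}\,\delta\,[f]_6$ for every $q\in[2,\infty)$.
\end{theorem}

\begin{theorem}[Gaussian fluctuations in total variation]\label{thm:TV}
Assume \eqref{standing}. When $v(f)>0$, write $W=(S_f-\Ex S_f)/\sqrt{\Var[S_f]}$.
\begin{itemize}
\item[\rm(i)] If $f\in\Cp1$ and $v(f)>0$, then
\[
\dTV\big(W,\Normal(0,1)\big)\le C\,\frac{[f]_1\,\omega_f(\delta)}{v(f)}.
\]
For $f\in\Cp2$, the right side is at most $C\delta[f]_2^2/v(f)$.
\item[\rm(ii)] If $f\in\Cp6$, then $|v(f)-Q(f)|\le C\delta[f]_6^2$. If also $Q(f)>0$, then
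\[
\dTV\Big(S_f,\ \Normal\big(N\bra{\nu,f},\tfrac{2\gamma}\beta Q(f)\big)\Big)\le\frac{C[f]_6^2}{Q(f)}\cdot\frac1{\sqrt{\beta MN}}.
\]
\item[\rm(iii)] Fix $f\in\Cp2$ and let $N\to\infty$, with $M$ and $\beta$ varying so that $\liminf v(f)>0$. Then $\Ex W^3=O(\delta)$ and, uniformly over Borel sets $E$,
\[
\Prob(W\in E)=\int_E\Big(1+\frac{\Ex W^3}6(x^3-3x)\Big)\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,dx+o(\delta).
\]
In particular,
\[
\dTV\big(W,\Normal(0,1)\big)=\frac{1+4e^{-3/2}}{6\sqrt{2\pi}}\,|\Ex W^3|+o(\delta).
\]
\end{itemize}
\end{theorem}

It follows that the central limit theorem of \cite{TT} holds in total variation whenever its limit is non-degenerate, with no further assumption on $f$. The hard edge case $N/M\to1$ is included.

\begin{corollary}\label{cor}
Let $N\to\infty$ with $M\ge N$, $N/M\to\gamma_0\in(0,1]$ and $\beta N\to2c\in(0,\infty]$. Put $t_0=\gamma_0/c$. If $f\in\Cp1$ and $\bra{\pi_{\gamma_0,t_0},xf'^2}>0$, then $Q_{\gamma_0,t_0}(f)>0$ and
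\[
\sqrt\beta\,(S_f-\Ex S_f)\to\Normal\big(0,2\gamma_0Q_{\gamma_0,t_0}(f)\big)\quad\text{in total variation.}
\]
\end{corollary}

The rate $\delta$ is attained along every sequence of parameters with $\delta\to0$. The order $(\beta M^2)^{-1}$ in Theorem~\ref{thm:mean} is also attained, and so are the H\"older rates given by Theorem~\ref{thm:TV}(i); see Remark~\ref{rem:sharp}. We do not claim that the smoothness assumptions are minimal within any single regime.

Part (i) follows Chatterjee's second order Poincar\'e method \cite{Ch09}, and part (iii) iterates the Stein kernel in the manner of Nourdin and Peccati \cite{NP09,NP12}. The difficulty is that the degrees of freedom in $B_N$ may be arbitrarily small or large. We handle this with a uniform Gaussian parametrization of chi variables and a Schatten norm estimate of Potapov and Sukochev \cite{PS}. The mean and variance come from loop equations, as in \cite{Jo98}. Treating $h$ as an independent parameter is an idea from the physics literature \cite{CEM}. We make it quantitative through a maximum principle, which inverts the linearized loop equation uniformly down to $h=0$ without loss of derivatives. Diagonal forms such as \eqref{Qdef} are known for the high temperature limit \cite{NTT} and the freezing limit \cite{AHV,NTW}. What is new here is their validity at finite parameters with error $O(\delta)$.

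Section 2 contains the estimates on the matrix model. Section 3 proves Theorem~\ref{thm:mean}, and Section 4 proves Theorem~\ref{thm:TV} and Corollary~\ref{cor}.

\section{The bidiagonal model and spectral measures}

We assume \eqref{standing} throughout and put $\eps=(\beta M)^{-1/2}$. Thus $\delta=\eps/\sqrt N$ and $h=2\eps^2-1/M$. Let
\[
\rho=\Ex L_N,\qquad D=L_N-\rho,\qquad v(f,g)=\frac{\Cov(S_f,S_g)}{2N\eps^2}=\frac{\Ex[\bra{D,f}\bra{D,g}]}{2\delta^2}.
\]
For $s>0$, let $[f]_{k,s}$ be defined like $[f]_k$, with the weight $e^{-s\sqrt x}$. Estimates involving $s$ are proved for every $s>0$, so a polynomial factor can be absorbed by raising $s$. Constants may depend on $a$, on $s$, and on the orders of the moments and derivatives involved.

\subsection{Derivatives of linear statistics}

List the entries of $B_N$ as $b=(b_1,\dots,b_{2N-1})$, alternating between the diagonal and the subdiagonal. Then $b_e\sim\eps\chi_{k_e}$ with $0<k_e\le\beta M$, so that
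\begin{equation}\label{bmoments}
\Ex b_e^{2n}\le(1+2n/a)^n.
\end{equation}
Let $T=T(b)$ be the symmetric tridiagonal matrix of size $2N$ with zero diagonal and superdiagonal $b$. Its eigenvalues are $\pm\sqrt{\lambda_i}$, and hence
\[
S_f=\Psi_f(b):=\tfrac12\tr f(T^2).
\]

We use the normalized norms $|u|_q=(N^{-1}\sum_e|u_e|^q)^{1/q}$ for vectors and $|A|_q=(N^{-1}\tr|A|^q)^{1/q}$ for matrices. We have $|T(u)|_q\le2|u|_q$. The diagonal and the superdiagonal of $A$ each have norm at most $|A|_q$. The symbol $m(b)$ stands for any function of the form
\[
C\Big(1+\sum_{n\ge1}\frac{C^n}{n!}|b|_{Cn}^n\Big),\qquad C\ge1.
\]
Such a function increases with each $b_e$. By \eqref{bmoments} and Jensen's inequality, $|b|_{Cn}^n$ has $L^q$ norm at most $(C'n)^{n/2}$. Hence $m(b)$ is bounded in every $L^q$, uniformly under \eqref{standing}.

We need the following theorem of Potapov and Sukochev \cite{PS}. For $1<q<\infty$ there is a constant $c_q$, independent of the dimension, such that
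\begin{equation}\label{PS}
|g(A)-g(A')|_q\le c_q\operatorname{Lip}(g)\,|A-A'|_q
\end{equation}
for all Lipschitz functions $g$ on $\R$ and all self-adjoint matrices $A,A'$.

\begin{lemma}\label{lem:der}
Let $2\le q<\infty$, and let $b$ have positive entries. For $f\in\Cp1$ we have $|\nabla\Psi_f(b)|_q\le[f]_{1,s}\,m(b)$. For $f\in\Cp2$ and every vector $u$,
\[
|\Hess\Psi_f(b)\,u|_q\le[f]_{2,s}\,m(b)\,|u|_{2q},\qquad
\big|(\partial_e\Psi_f(b)/b_e)_e\big|_q\le[f]_{2,s}\,m(b).
\]
\end{lemma}

\begin{proof}
Let $g(x)=2xf'(x^2)$ and $P(x)=\cosh((s+1)x)$. Then
\begin{equation}\label{grad}
\partial_e\Psi_f=g(T)(e,e+1).
\end{equation}
The first claim follows from $|g|\le C[f]_{1,s}P$ and the power series of $P$.

Now assume $[f]_{2,s}\le1$. Then $|g|+|g'|\le CP$, so $g=Pg_0$ with $|g_0|+|g_0'|\le C$. The derivative of $g(T)$ in the direction $U=T(u)$ is
\[
dP(T)[U]\,g_0(T)+P(T)\,dg_0(T)[U].
\]
For the first term, expand $P$ and use H\"older's inequality in the form $|T^iUT^j|_q\le|T|_{2q(i+j)}^{i+j}|U|_{2q}$. By \eqref{PS}, the second term has norm at most $C|P(T)|_{2q}|U|_{2q}$. This proves the Hessian bound.

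For the last claim, take $u$ to be the $e$th basis vector. Let $x_i$ be the eigenvalues of $T$, and write $U$ in an orthonormal eigenbasis. Then
\[
|\partial_e^2\Psi_f|=\frac12\Big|\sum_{i,j}\frac{g(x_i)-g(x_j)}{x_i-x_j}U_{ij}^2\Big|
\le C\tr(P(T)U^2)=C\big(P(T)(e,e)+P(T)(e+1,e+1)\big),
\]
where the quotient means $g'(x_i)$ if $x_i=x_j$. The right side increases with $b_e$, because $P$ has non-negative coefficients. Also $\Psi_f$ is even in $b_e$, so $\partial_e\Psi_f$ vanishes at $b_e=0$. Therefore the right side bounds $|\partial_e\Psi_f/b_e|$ as well. Its $|\cdot|_q$ norm in $e$ is at most $C|P(T)|_q$.
\end{proof}

\subsection{Chi variables as functions of Gaussian vectors}

\begin{lemma}\label{lem:chi}
For every $k>0$ there are $d\ge1$ and a smooth function $Y\colon\R^d\to(0,\infty)$ that maps the standard Gaussian law to $\chi_k$ and satisfies
\[
|\nabla Y(z)|^2+\|Y(z)\Hess Y(z)\|_{\mathrm{op}}\le C(1+z_1^2)
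\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
Write $k=d-1+2\alpha$ with $d\ge1$ an integer and $0<\alpha\le1/2$. Let $y$ be the increasing map from the standard Gaussian law on $\R$ to the gamma law with shape $\alpha$ and scale one. Set
\[
Y^2=2y(z_1)+z_2^2+\dots+z_d^2,
\]
which has the law $\chi_k^2$.

Let $H$ be the Gaussian density divided by its upper tail. Recall that $0<H(z)\le1+|z|$ and $0<H'<1$. We have $y'=H\cdot R(y)$, where $R$ is the gamma upper tail divided by the gamma density:
\[
R(x)=\int_0^\infty(1+r/x)^{\alpha-1}e^{-r}\,dr\le\min(1,\sqrt{\pi x}),\qquad
R'(x)=\Big(1+\frac{1-\alpha}x\Big)R(x)-1.
\]
Hence $y'^2\le\pi H^2y$ and $|y''|=|H'R+H^2RR'|\le C(1+z_1^2)$. The first bound controls $\nabla Y$. The second then controls $Y\Hess Y=\diag(y'',1,\dots,1)-\nabla Y\,\nabla Y^t$.
\end{proof}

From now on $b_e=\eps Y_e(\zeta_e)$, where $\zeta=(\zeta_e)$ consists of independent standard Gaussian blocks. Let $\theta_e=1+|\zeta_{e,1}|$. Each norm $|\theta|_q$ with $q<\infty$ has uniformly bounded moments of all orders.

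The Gaussian Poincar\'e inequality in $L^q$ \cite{Pi} states that $\|G-\Ex G\|_{L^q}\le C_q\||\nabla_\zeta G|\|_{L^q}$ for $2\le q<\infty$, in any dimension. If $G$ is a $C^1$ function of $b$, then $|\nabla_\zeta G|\le C\sqrt N\eps\,|\theta|_4|\nabla_bG|_4$. Therefore
\begin{equation}\label{poincare}
\|G-\Ex G\|_{L^q}\le C\sqrt N\eps\,\big\||\nabla_bG|_4\big\|_{L^{2q}}.
\end{equation}

\subsection{Spectral measures and moment bounds}

The mean measure $\rho$ is also the mean spectral measure of $B_NB_N^t$; see \cite{DE02} and \cite[Section 2.2]{TT}. That is,
\begin{equation}\label{samemean}
\bra{\rho,x^n}=\Ex[(B_NB_N^t)^n(1,1)].
\end{equation}
For a bidiagonal matrix $B$, the entry $(BB^t)^n(1,1)$ is a sum of at most $4^n$ products of $n$ squared entries, all taken from the first $n$ entries of $B$. This has two consequences. First, the moments of $\pi_{\gamma,t}$ are polynomials in $(\gamma,t)$. The same polynomials apply at $t=-1/M$, where $\gamma+Nt=0$. Second, the measures $\rho$, $\pi_{\gamma,-1/M}$ and $\pi_{\gamma,t}$ with $0\le t\le2/a$ all satisfy
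\[
\bra{\mu,x^n}\le(4+8n/a)^n,\qquad n\ge1.
\]
We call a probability measure on $[0,\infty)$ with these bounds \emph{admissible}. Admissible measures form a convex set, and $\bra{\mu,e^{s\sqrt x}}\le C$ for each of them.

\begin{lemma}\label{lem:D}
Let $2\le q<\infty$. For $g\in\Cp1$ we have $\|\bra{D,g}\|_{L^q}\le C\delta[g]_{1,s}$. In particular $|v(f,g)|\le C[f]_{1,s}[g]_{1,s}$. Moreover, there is a random variable $A$ with $\|A\|_{L^q}\le C\delta$ such that $|\bra{D,g}|\le A[g]_{2,s}$ for all polynomials $g$.
\end{lemma}

\begin{proof}
By \eqref{grad} and \eqref{poincare},
\[
\|\bra{D,g}\|_{L^q}\le C\delta\bra{\rho,x^q|g'|^{2q}}^{1/(2q)}.
\]
This gives the first claim. By smooth approximation, it also gives $\|\bra{D,(x-r)_+}\|_{L^q}\le C\delta e^{-(s+1)\sqrt r}$ for $r\ge0$. Since $g(x)=g(0)+g'(0)x+\int_0^\infty g''(r)(x-r)_+\,dr$, we may take
\[
A=|\bra{D,x}|+\int_0^\infty|\bra{D,(x-r)_+}|\,e^{s\sqrt r}\,dr.\qedhere
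\]
\end{proof}

Every $f\in\Cp k$ is a limit of polynomials in the seminorm $[\cdot]_{k,s}$. Indeed, by Bernstein's classical weighted approximation theorem, $f^{(k)}(x^2)$ is a limit of even polynomials in the uniform norm on $\R$ with weight $e^{-s|x|/2}$. It remains to substitute $\sqrt x$ for $x$ and integrate $k$ times. Both $\sqrt{v}$ and, by Bessel's inequality, $\sqrt Q$ are seminorms bounded by $C[\cdot]_1$. So it suffices to prove the estimates on means and variances for polynomials, with constants independent of the degree.

\section{Approximation of the empirical distribution}

All test functions in this section are polynomials.

\subsection{Loop equations and a maximum principle}

For $t\in\R$ and a probability measure $\mu$ with finite moments, define
\begin{align*}
K_\varphi(x,y)&=\frac{x\varphi'(x)-y\varphi'(y)}{x-y},\\
\Lambda_t(\mu,\varphi)&=\bra{\mu,\,tx\varphi''+(1-\gamma-x)\varphi'}+\gamma\bra{\mu\otimes\mu,K_\varphi},\\
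\cA_{t,\mu}\varphi&=tx\varphi''+(1-\gamma-x)\varphi'+2\gamma\int K_\varphi(x,y)\,\mu(dy).
\end{align*}
Since $\Lambda_t$ is quadratic in $\mu$,
\begin{equation}\label{midpoint}
\Lambda_t(\mu,\varphi)-\Lambda_t(\mu',\varphi)=\bra{\mu-\mu',\,\cA_{t,(\mu+\mu')/2}\varphi}.
\end{equation}
The kernel $K_\varphi(x,y)$ is the average of $(x\varphi')'$ over the segment between $x$ and $y$. Thus
\begin{equation}\label{Kbound}
|\partial_x^i\partial_y^jK_\varphi(x,y)|\le C[\varphi]_{i+j+2,s}\,e^{(s+1)(\sqrt x+\sqrt y)}.
\end{equation}
Suppose that a signed measure $\sigma$ satisfies $|\bra{\sigma,g}|\le A[g]_{2,s+1}$ for all $g$. Applying this bound first in $y$ and then in $x$ gives
\begin{equation}\label{bilinear}
|\bra{\sigma\otimes\sigma,K_\varphi}|\le CA^2[\varphi]_{6,s}.
\end{equation}

Let $G$ be a polynomial in $\lambda_1,\dots,\lambda_N$. The product of $\lambda_i\varphi'(\lambda_i)G$ and the density \eqref{density} is absolutely continuous in $\lambda_i$, has an integrable derivative, and vanishes at $0$ and $\infty$. Integrating this derivative and summing over $i$, we obtain the loop equation
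\begin{equation}\label{loop}
\Ex[G\,\Lambda_h(L_N,\varphi)]=-2\delta^2\,\Ex\Big[\sum_i\lambda_i\varphi'(\lambda_i)\,\partial_iG\Big].
\end{equation}
We also have
\begin{equation}\label{expand}
\Lambda_h(L_N,\varphi)=\Lambda_h(\rho,\varphi)+\bra{D,\cA_{h,\rho}\varphi}+\gamma\bra{D\otimes D,K_\varphi}.
\end{equation}
Take $G=1$ and then $G=\bra{D,g}$. Lemma~\ref{lem:D} and \eqref{bilinear}, with $\gamma\delta^2=(\beta M^2)^{-1}$, give
\begin{align}
\Lambda_h(\rho,\varphi)&=-\gamma\,\Ex\bra{D\otimes D,K_\varphi}=O\big([\varphi]_{6,s}/(\beta M^2)\big),\label{loop1}\\
v(-\cA_{h,\rho}\varphi,g)&=\bra{\rho,x\varphi'g'}+O\big(\delta[\varphi]_{6,s}[g]_{1,s}\big).\label{loop2}
\end{align}

The polynomial $\cA_{t,\mu}x^n+nx^n$ has degree less than $n$. Hence $-\cA_{t,\mu}$ is a bijection on polynomials modulo constants. All equations $-\cA_{t,\mu}\varphi=f$ below are understood in this sense. The next lemma is the key estimate. It requires no regularity of $\mu$.

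\begin{lemma}\label{lem:max}
Let $\mu$ be admissible, let $0\le t\le2/a$, and let $-\cA_{t,\mu}\varphi=f$. Then $[\varphi]_{k,s}\le C[f]_{k,s}$ for every $k\ge1$.
\end{lemma}

\begin{proof}
Write $K_\varphi(x,y)=\varphi'(x)+y\int_0^1\varphi''(rx+(1-r)y)\,dr$ and differentiate the equation $k$ times. This gives $(k-\cG)\varphi^{(k)}=f^{(k)}$, where
\[
\cG U(x)=txU''(x)+(1+\gamma+kt-x)U'(x)+2\gamma\int y\int_0^1r^kU''(rx+(1-r)y)\,dr\,\mu(dy).
\]

We claim that $\cG U(x_0)\le0$ if $U$ attains its maximum over $[0,\infty)$ at $x_0$. For $y\ne x_0$, put $\eta(r)=U(rx_0+(1-r)y)-U(x_0)$. Then $\eta\le0$ and $\eta(1)=0$. Integration by parts shows that $\int_0^1r^k\eta''\,dr-\eta'(1)$ equals $\eta(0)$ if $k=1$, and equals $k(k-1)\int_0^1r^{k-2}\eta\,dr$ if $k\ge2$. In both cases,
\[
\int_0^1r^kU''(rx_0+(1-r)y)\,dr\le\frac{U'(x_0)}{x_0-y}.
\]
If $x_0>0$, then $U'(x_0)=0$ and $U''(x_0)\le0$, and the claim follows. If $x_0=0$, then $U'(0)\le0$, and since $\gamma\le1$,
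\[
\cG U(0)\le\big(1+\gamma+kt-2\gamma\mu((0,\infty))\big)U'(0)\le0.
\]

Now let $w_0(x)=\cosh(s\sqrt x)$. This function is smooth and increasing on $[0,\infty)$, and $w_0'$, $w_0''$, $xw_0''$ all lie between $0$ and $Cw_0$. Using admissibility of $\mu$, we get
\[
\cG w_0\le Cw_0-\tfrac s2\sqrt x\,\sinh(s\sqrt x)\le C_1
\]
for some $C_1>0$. Thus $w=w_0+2C_1$ satisfies $(k-\cG)w\ge w/2$.

By scaling, assume $|f^{(k)}|\le w$. Each of the functions $U=\pm\varphi^{(k)}-2w$ tends to $-\infty$ and satisfies $(k-\cG)U\le0$. By the claim, its maximum cannot be positive. Hence $|\varphi^{(k)}|\le2w$. Since $w$ is comparable to $e^{s\sqrt x}$, applying this at each order from $1$ to $k$ proves the lemma.
\end{proof}

\subsection{The frozen ensemble}

Let $\bar b_e=\eps\sqrt{k_e}$. These numbers do not depend on $\beta$, and they are the entries of \eqref{jacobi} at $t=-1/M$. Uniformly in $k>0$ we have $\|\chi_k-\sqrt k\|_{L^q}\le C$, so $|b-\bar b|_8$ is $O(\eps)$ in every $L^q$. Write $\pi_*=\pi_{\gamma,-1/M}$. Letting $\beta\to\infty$ in \eqref{samemean} shows that $\Psi_f(\bar b)=N\bra{\pi_*,f}$.

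\begin{lemma}\label{lem:frozen}
There is a symmetric bilinear form $v_*$, depending only on $N$ and $M$, such that
\[
|\bra{\rho-\pi_*,f}|\le C\eps^2[f]_{2,s},\qquad|v(f,g)-v_*(f,g)|\le C\eps[f]_{2,s}[g]_{2,s}.
\]
\end{lemma}

\begin{proof}
We linearize in the squared entries. Set
\[
\ell_f(b)=\sum_e\frac{\partial_e\Psi_f(\bar b)}{2\bar b_e}(b_e^2-\bar b_e^2),\qquad R_f=\Psi_f-\Psi_f(\bar b)-\ell_f.
\]
Since $\Ex b_e^2=\bar b_e^2$ and $\Var[b_e^2]=2\eps^2\bar b_e^2$, the variable $\ell_f$ is centered, and $v_*(f,g):=\Cov(\ell_f,\ell_g)/(2N\eps^2)$ does not depend on $\beta$. Moreover,
\[
\partial_eR_f(b)=\partial_e\Psi_f(b)-\partial_e\Psi_f(\bar b)-\frac{\partial_e\Psi_f(\bar b)}{\bar b_e}(b_e-\bar b_e).
\]
Lemma~\ref{lem:der} therefore gives $|\nabla R_f|_4\le[f]_{2,s}\,m(b+\bar b)\,|b-\bar b|_8$ on the segment from $\bar b$ to $b$. Integrating along the segment yields $\Ex|R_f|\le CN\eps^2[f]_{2,s}$, which proves the first bound. By \eqref{poincare}, $\Var[R_f]\le CN\eps^4[f]_{2,s}^2$. The second bound follows from this, Lemma~\ref{lem:D} and the Cauchy--Schwarz inequality.
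\end{proof}

Identities for the frozen ensemble extend to all $t$ by polynomial dependence on the parameters. This is a form of the duality argument in \cite{TT}. Let $Q_{\gamma,t}(f,g)$ be the polarization of \eqref{Qdef}.

\begin{lemma}\label{lem:pi}
Let $t\ge0$ or $t=-1/M$, and write $\pi=\pi_{\gamma,t}$. Then $\Lambda_t(\pi,\varphi)=0$ for all $\varphi$. If $-\cA_{t,\pi}\varphi=f$, then
\begin{equation}\label{Qform}
Q_{\gamma,t}(f,g)=\bra{\pi,x\varphi'g'}.
\end{equation}
For fixed $f$ and $g$, this is a polynomial in $(\gamma,t)$. Finally, $v_*=Q_{\gamma,-1/M}$.
\end{lemma}

\begin{proof}
Denote the right side of \eqref{Qform} by $\tilde Q(f,g)$. The coefficients of $\varphi$ solve a triangular system with diagonal $1,2,\dots$, whose entries are polynomials in $(\gamma,t)$. So $\tilde Q(f,g)$ is a polynomial in $(\gamma,t)$. The same is true of $\Lambda_t(\pi,\varphi)$ for fixed $\varphi$.

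Let $\beta\to\infty$ with $N,M$ fixed in \eqref{loop1} and \eqref{loop2}. By Lemma~\ref{lem:frozen}, at $(\gamma,t)=(N/M,-1/M)$ we get $\Lambda_t(\pi,\varphi)=0$ and $\tilde Q=v_*$. In particular $\tilde Q$ is symmetric there. These points fill a segment of each of the infinitely many lines $\gamma=-Nt$. Hence the polynomials $\Lambda_t(\pi,\varphi)$ and $\tilde Q(f,g)-\tilde Q(g,f)$ vanish identically.

Let $P_k$ be a primitive of $q_{k-1}$. For $f=P_k$, the solution $\varphi$ is $P_k/k$ plus a polynomial of lower degree. Thus $\tilde Q(P_k,P_k)=1/k$ and $\tilde Q(P_k,P_l)=0$ for $l>k$. By symmetry, the latter holds for all $l\ne k$. This proves $\tilde Q=Q_{\gamma,t}$ for $t\ge0$. When $t=-1/M$, both forms vanish if $f'$ or $g'$ vanishes on the $N$ atoms of $\pi$, so it is enough to compare them on $P_1,\dots,P_N$.
\end{proof}

\subsection{The mean measure}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
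We show that, for every $s>0$,
\begin{equation}\label{meanbound}
|\bra{\rho-\nu,f}|\le C[f]_{6,s}/(\beta M^2).
\end{equation}
The $L^q$ bound then follows from Lemma~\ref{lem:D}.

Let $\beta\le2$, so that $0\le h\le2/a$. Solve $-\cA_{h,(\rho+\nu)/2}\varphi=f$. By \eqref{midpoint} and Lemma~\ref{lem:pi},
\begin{equation}\label{exactmean}
\bra{\rho-\nu,f}=-\Lambda_h(\rho,\varphi)=\gamma\,\Ex\bra{D\otimes D,K_\varphi}.
\end{equation}
Now \eqref{meanbound} follows from \eqref{loop1} and Lemma~\ref{lem:max}.

Let $\beta>2$. Put $p=2/\beta$ and $\sigma=\pi_{\gamma,0}-\pi_*$, so that $\nu=\pi_*+p\sigma$ and $h=-(1-p)/M$. Lemma~\ref{lem:pi} gives
\begin{equation}\label{two}
\Lambda_0(\pi_{\gamma,0},\varphi)=0,\qquad\Lambda_0(\pi_*,\varphi)=M^{-1}\bra{\pi_*,x\varphi''}.
\end{equation}
Subtracting these identities and using \eqref{midpoint} and Lemma~\ref{lem:max} at $t=0$, we find that $|\bra{\sigma,g}|\le C[g]_{2,s}/M$. Together with Lemma~\ref{lem:frozen}, this gives the preliminary bound
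\begin{equation}\label{crude}
|\bra{\rho-\nu,g}|\le C[g]_{2,s}/(\beta M).
\end{equation}
Next, expand the quadratic functional $\Lambda_h$ at the mixture $\nu$. By \eqref{two} and \eqref{bilinear},
\begin{equation}\label{defect}
\Lambda_h(\nu,\varphi)=-p(1-p)\Big(\frac1M\bra{\sigma,x\varphi''}+\gamma\bra{\sigma\otimes\sigma,K_\varphi}\Big)=O\Big(\frac{[\varphi]_{6,s}}{\beta M^2}\Big).
\end{equation}
Finally, solve $-\cA_{0,(\rho+\nu)/2}\varphi=f$. Then \eqref{midpoint} reads
\[
\bra{\rho-\nu,f}=h\bra{\rho-\nu,x\varphi''}-\Lambda_h(\rho,\varphi)+\Lambda_h(\nu,\varphi).
\]
Since $|h|\le1/M$, each term on the right is $O([\varphi]_{6,s}/(\beta M^2))$, by \eqref{crude}, \eqref{loop1} and \eqref{defect} respectively. Lemma~\ref{lem:max} completes the proof.
\end{proof}

\section{Gaussian fluctuations in total variation}

\subsection{$C^1$ test functions}

Let $\zeta'$ be an independent copy of $\zeta$, and put $\zeta^r=r\zeta+\sqrt{1-r^2}\,\zeta'$. For functions $G,H$ in the Gaussian Sobolev space $W^{1,2}$, define
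\[
\tau(G,H)=\int_0^1\Ex\big[\nabla G(\zeta)\cdot\nabla H(\zeta^r)\,\big|\,\zeta\big]\,dr.
\]
Gradients in this section are taken in $\zeta$. We use two standard facts \cite{Ch09,NP12}. The first is
\begin{equation}\label{cov}
\Cov(G,H)=\Ex\,\tau(G,H),\qquad\Ex|\tau(G,H)|\le\|\nabla G\|_{L^2}\|\nabla H\|_{L^2}.
\end{equation}
For the second, let $Z\sim\Normal(0,1)$ and let $\psi$ be bounded and continuous. Then Stein's equation $u'(x)-xu(x)=\psi(x)-\Ex\psi(Z)$ has a $C^1$ solution with $\|u\|_\infty,\|u'\|_\infty\le4\|\psi\|_\infty$. Taking $G=u(W)$ and $H=W$ in \eqref{cov} gives
\begin{equation}\label{stein}
\Ex\psi(W)-\Ex\psi(Z)=\Ex\big[u'(W)(1-\tau(W,W))\big].
\end{equation}
Total variation norms can be computed with continuous $\psi$ taking values in $[0,1]$. Hence $\dTV(W,Z)\le4\,\Ex|\tau(W,W)-1|$.

\begin{lemma}\label{lem:tau}
For $f\in\Cp1$ we have $\|\nabla S_f\|_{L^2}\le C\sqrt N\eps[f]_1$. For $f,g\in\Cp2$,
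\[
\|\nabla\tau(S_f,S_g)\|_{L^2}\le C\sqrt N\eps^3\big([f]_2[g]_1+[f]_1[g]_2\big).
\]
\end{lemma}

\begin{proof}
For a block vector $\xi=(\xi_e)$, let $|\xi|_q$ be the normalized norm of the vector of Euclidean lengths of its blocks. The $e$th block of $\nabla S_f$ is $\eps\,\partial_e\Psi_f\,\nabla Y_e$. By Lemmas~\ref{lem:der} and~\ref{lem:chi},
\[
|\nabla S_f|_{16}\le\eps[f]_1\,m(b)\,|\theta|_{32}.
\]
This proves the first claim. Since $b_e=\eps Y_e$, the $e$th block of $(\Hess S_f)\xi$ is
\[
\eps^2\,\nabla Y_e\sum_j\partial_e\partial_j\Psi_f\,(\nabla Y_j\cdot\xi_j)+\eps^2\,\frac{\partial_e\Psi_f}{b_e}\,(Y_e\Hess Y_e)\,\xi_e.
\]
The same two lemmas, with $q=4$, and H\"older's inequality give
\[
|(\Hess S_f)\xi|_2\le\eps^2[f]_2\,m(b)\,|\theta|_{16}^2\,|\xi|_{16}.
\]
These bounds allow differentiation under the integral sign:
\[
\nabla\tau(S_f,S_g)=\int_0^1\Ex\big[\Hess S_f(\zeta)\nabla S_g(\zeta^r)+r\Hess S_g(\zeta^r)\nabla S_f(\zeta)\,\big|\,\zeta\big]\,dr.
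\]
The Euclidean norm is $\sqrt N|\cdot|_2$, and $\zeta^r$ has the law of $\zeta$. The second claim thus follows from H\"older's inequality and the moment bounds for $m(b)$ and $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:TV}\,{\rm(i)}]
Let $g(x)=\delta^{-1}\int_0^\delta f(x+r)\,dr$. Since $\delta\le a^{-1/2}$,
\[
[g]_1\le C[f]_1,\qquad[f-g]_1\le\omega_f(\delta),\qquad[g]_2\le C\omega_f(\delta)/\delta.
\]
By bilinearity, \eqref{cov} and Lemma~\ref{lem:tau},
\[
\Ex|\tau(S_f,S_f)-\tau(S_g,S_g)|\le CN\eps^2[f]_1\omega_f(\delta).
\]
By the Gaussian Poincar\'e inequality and Lemma~\ref{lem:tau},
\[
\sqrt{\Var[\tau(S_g,S_g)]}\le C\sqrt N\eps^3[f]_1\omega_f(\delta)/\delta=CN\eps^2[f]_1\omega_f(\delta).
\]
Hence $\tau(S_f,S_f)$ is within $CN\eps^2[f]_1\omega_f(\delta)$ of its mean in $L^1$. That mean is $\Var[S_f]=2N\eps^2v(f)$. Dividing by it and using \eqref{stein} proves the bound. For $f\in\Cp2$ we have $\omega_f(\delta)\le C\delta[f]_2$.
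\end{proof}

\subsection{The explicit Gaussian law}

\begin{proof}[Proof of Theorem~\ref{thm:TV}\,{\rm(ii)}]
We first estimate the variance, for which we may take $f$ to be a polynomial. Let $\pi=\pi_{\gamma,h}$ if $\beta\le2$, and $\pi=\pi_*$ if $\beta>2$. For all polynomials $g$ and all $s>0$,
\begin{equation}\label{C3}
|\bra{\rho-\pi,g}|\le C\delta[g]_{3,s}.
\end{equation}
For $\beta>2$ this follows from Lemma~\ref{lem:frozen}, because $\eps^2\le\delta$. For $\beta\le2$, choose a smooth kernel $j$ supported in $(0,1)$ whose moments of orders $0,1,2$ are $1,0,0$. Put $\tilde g(x)=\int g(x+\delta^{1/3}r)j(r)\,dr$. Then
\[
|g-\tilde g|\le C\delta[g]_{3,s}\,e^{s\sqrt x},\qquad[\tilde g]_{6,s}\le C\delta^{-1}[g]_{3,s}.
\]
So \eqref{C3} follows from \eqref{meanbound} and $(\beta M^2)^{-1}\le\delta^2$.

Solve $-\cA_{t,\pi}\varphi=f$ with $t=\max(h,0)$. By Lemma~\ref{lem:max}, $[\varphi]_6\le C[f]_6$. The difference $(\cA_{h,\rho}-\cA_{h,\pi})\varphi$ equals $2\gamma\bra{\rho-\pi,K_\varphi(x,\cdot)}$. By \eqref{Kbound} and \eqref{C3}, its seminorm $[\cdot]_{1,2}$ is at most $C\delta[f]_6$. Likewise, $\bra{\rho-\pi,x\varphi'f'}=O(\delta[f]_6^2)$. Therefore \eqref{loop2} becomes
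\begin{equation}\label{varloop}
v(-\cA_{h,\pi}\varphi,f)=\bra{\pi,x\varphi'f'}+O(\delta[f]_6^2).
\end{equation}

If $\beta\le2$, then by \eqref{Qform} this says that $v(f)=Q(f)+O(\delta[f]_6^2)$. If $\beta>2$, then $-\cA_{h,\pi}\varphi=f-hx\varphi''$ and $-\cA_{-1/M,\pi}\varphi=f+x\varphi''/M$. By Lemma~\ref{lem:pi}, the main term on the right of \eqref{varloop} is $Q(f)+v_*(x\varphi'',f)/M$. Since $h=2\eps^2-1/M$, we obtain
\[
v(f)-Q(f)=2\eps^2v(x\varphi'',f)-\frac1M(v-v_*)(x\varphi'',f)+O(\delta[f]_6^2).
\]
By Lemmas~\ref{lem:D} and~\ref{lem:frozen}, the right side is $O((\eps^2+\eps/M+\delta)[f]_6^2)=O(\delta[f]_6^2)$. This proves the variance estimate, which extends to $\Cp6$ by approximation.

For the total variation bound, we may assume that $\delta[f]_6^2/Q(f)$ is smaller than a suitable constant, since otherwise the claim is trivial. Then $v(f)\ge Q(f)/2$. By part (i), $S_f$ is within $C\delta[f]_2^2/Q(f)$ of $\Normal(\Ex S_f,2N\eps^2v(f))$. The distance from this law to $\Normal(N\bra{\nu,f},2N\eps^2Q(f))$ is at most
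\[
C\,\frac{|v(f)-Q(f)|}{Q(f)}+C\,\frac{|\bra{\rho-\nu,f}|}{\delta\sqrt{Q(f)}}
\le C\delta\Big(\frac{[f]_6^2}{Q(f)}+\frac{[f]_6}{\sqrt{Q(f)}}\Big).
\]
The result follows, because $Q(f)\le C[f]_6^2$ and $2N\eps^2=2\gamma/\beta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Condition \eqref{standing} holds for some $a$, and $\delta\to0$. The parameters $(\gamma,t)$ that define $Q$ tend to $(\gamma_0,t_0)$. For polynomial $f$, Theorem~\ref{thm:TV}(ii) and Lemma~\ref{lem:pi} give $v(f)\to Q_{\gamma_0,t_0}(f)$. This extends to $\Cp1$ by approximation in $[\cdot]_1$. The same approximation shows that $f'$ lies in the closure of the polynomials in $L^2(x\,\pi_{\gamma_0,t_0}(dx))$. As $f'$ is non-zero in this space, some term of \eqref{Qdef} is positive. Now apply Theorem~\ref{thm:TV}(i), and note that $\beta\Var[S_f]=2\gamma v(f)$.
\end{proof}

\subsection{The leading term of the distance}

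\begin{proof}[Proof of Theorem~\ref{thm:TV}\,{\rm(iii)}]
Let $V=\tau(W,W)-1$. Then $\Ex V=0$, and Lemma~\ref{lem:tau} gives $\Ex V^2\le\Ex|\nabla V|^2=O(\delta^2)$. By \eqref{cov},
\[
\tfrac12\Ex W^3=\Ex[VW]=\Ex\,\tau(V,W)=O(\delta).
\]

We claim that
\begin{equation}\label{conc}
\Ex\big|\tau(V,W)-\Ex\,\tau(V,W)\big|=o(\delta).
\end{equation}
Consider the random trilinear form $\Theta(f_1,f_2,f_3)=(N\eps^4)^{-1}\tau(\tau(S_{f_1},S_{f_2}),S_{f_3})$. We have
\[
\tau(V,W)=\delta\,(2v(f))^{-3/2}\,\Theta(f,f,f),\qquad\Ex|\Theta(f_1,f_2,f_3)|\le C[f_1]_2[f_2]_2[f_3]_2,
\]
the latter by \eqref{cov} and Lemma~\ref{lem:tau}. By polynomial approximation, it is enough to show that $\Var[\Theta(P,P,P)]\to0$ for each polynomial $P$.

The statistic $S_P$ is a sum of $O(N)$ monomials in the $b_e^2$, each involving a bounded number of consecutive indices, with each index occurring boundedly often. By Lemma~\ref{lem:chi}, the gradient of such a monomial is $O(\eps)$ and its Hessian is $O(\eps^2)$, in every $L^q$. Also $\tau(G,H)$ depends only on the blocks on which $G$ or $H$ depends, and it vanishes if they have no block in common. Thus $N\Theta(P,P,P)$ is a sum of $O(N)$ terms with bounded second moments, each independent of all but a bounded number of the others. Its variance is $O(N)$, and \eqref{conc} follows.

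Now let $\psi$ be continuous with values in $[0,1]$. Let $u$ solve Stein's equation for $\psi$, and let $u_1$ solve it for $u'$. Use \eqref{stein}, then $\Ex V=0$, and then \eqref{cov} with $G=Vu_1(W)$ and $H=W$:
\begin{align*}
\Ex\psi(W)-\Ex\psi(Z)&=\Ex[WVu_1(W)]-\Ex[Vu_1'(W)]\\
&=\Ex[V^2u_1'(W)]+\Ex[u_1(W)\,\tau(V,W)]\\
&=\tfrac12\,\Ex W^3\cdot\Ex u_1(Z)+o(\delta).
\end{align*}
The last step uses \eqref{conc} and part (i), and it is uniform in $\psi$. Gaussian integration by parts in the two Stein equations gives
\[
\Ex u_1(Z)=-\Ex[Zu'(Z)]=-\Ex[(Z^2-1)u(Z)]=\tfrac13\Ex[(Z^3-3Z)\psi(Z)].
\]
This proves the expansion. The formula for $\dTV$ follows from $\Ex|Z^3-3Z|=2(1+4e^{-3/2})/\sqrt{2\pi}$.
\end{proof}

For polynomial test functions, the leading constant can be computed.

\begin{corollary}
In the regime of Corollary~\ref{cor}, let $f$ be a non-constant polynomial and $\mu=\pi_{\gamma_0,t_0}$. Let $\varphi$ solve $-\cA_{t_0,\mu}\varphi=f$, with $\gamma_0$ in place of $\gamma$, and put
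\[
\mathcal K=\bra{\mu,\,x\varphi'\,(x\varphi'f')'}+\gamma_0\iint x\varphi'(x)\,y\varphi'(y)\,\partial_x\partial_yK_\varphi(x,y)\,\mu(dx)\mu(dy).
\]
Then
\[
\sqrt{\beta MN}\;\dTV\big(W,\Normal(0,1)\big)\to\frac{1+4e^{-3/2}}{3\sqrt\pi}\cdot\frac{|\mathcal K|}{Q_{\gamma_0,t_0}(f)^{3/2}}.
\]
\end{corollary}

\begin{proof}
Let $F=\bra{D,f}$ and solve $-\cA_{h,\rho}\varphi_N=f$. By Theorem~\ref{thm:mean}, the moments of $\rho$ tend to those of $\mu$, so the coefficients of $\varphi_N'$ tend to those of $\varphi'$. Taking $G=1$ and $G=F^2$ in \eqref{loop}, and using \eqref{expand}, we get
\[
\Ex F^3=8\delta^4v(f,x\varphi_N'f')+\gamma\Cov\big(F^2,\bra{D\otimes D,K_{\varphi_N}}\big).
\]
By Corollary~\ref{cor} and Lemma~\ref{lem:D}, the variables $\delta^{-1}\bra{D,x^i}$ converge jointly, with all moments, to a centered Gaussian family. Wick's formula then gives
\[
\Cov\big(F^2,\bra{D,x^i}\bra{D,x^j}\big)=8\delta^4v(f,x^i)v(f,x^j)+o(\delta^4).
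\]
Since $v(f,g)\to\bra{\mu,x\varphi'g'}$ by \eqref{Qform}, it follows that $\Ex F^3=8\delta^4(\mathcal K+o(1))$. Dividing by $(2\delta^2v(f))^{3/2}$, we find $\delta^{-1}\Ex W^3\to2\sqrt2\,\mathcal K/Q_{\gamma_0,t_0}(f)^{3/2}$. Now apply Theorem~\ref{thm:TV}(iii).
\end{proof}

\begin{remark}\label{rem:sharp}
\begin{itemize}
\item[(i)] For $f(x)=x$, the statistic $S_f=\sum_eb_e^2$ has the law $\chi^2_{\beta MN}/(\beta M)$, and $v(f)=Q(f)=1$. Its skewness is $2\sqrt2\,\delta$. By the classical Edgeworth expansion of the gamma law, its distance to the Gaussian law has exact order $\delta$ whenever $\delta\to0$.
\item[(ii)] For $f(x)=x^3$ and $\beta\le2$, we have $\partial_x\partial_yK_\varphi=1$ in \eqref{exactmean}. Hence $\bra{\rho-\nu,x^3}=\gamma\Var[\bra{L_N,x}]=2/(\beta M^2)$ exactly.
\item[(iii)] Let $N=1$ and $f(x)=x+(x-1)_+^{1+r}$ with $0<r<1$. As $\delta\to0$, we have $\omega_f(\delta)\asymp\delta^r$ and $v(f)\to1$. The variable $X=(\lambda_1-1)/(\sqrt2\delta)$ is centered and within $O(\delta)$ of $\Normal(0,1)$. Also $S_f$ is an increasing affine function of $X+(\sqrt2\delta)^rX_+^{1+r}$, whose mean has order $\delta^r$. Therefore $\Prob(W\le0)-\frac12\asymp\delta^r$. So the exponent $r$ given by Theorem~\ref{thm:TV}(i) cannot be improved in a bound valid throughout \eqref{standing}.
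\end{itemize}
\end{remark}

\end{document}
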